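\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\DD}{\mathbb D}
\newcommand{\db}{\bar\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\diag}{\operatorname{diag}}

\title{Near--Optimal Robust Controllers over Prescribed Networks via Structured Coprime Factorizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study $H^\infty$ design of Linear Time--Invariant (LTI) controllers that must be implemented as a network with an arbitrary prescribed topology and must have a prescribed stability margin $\beta>0$. The plant is rational, of order $n$, and no convexity assumption is made. We prove two results, each allowing a loss of $\eps$ in the margin and in the normalized cost. First, every such controller, even an irrational one, can be replaced by one on the same topology whose nodes have order linear in $n$. The constant depends only on $\beta$, $\eps$ and the numbers of control inputs and measurements, and not on the plant's poles. Second, an algorithm either finds such a controller or certifies that no LTI network controller of any order meets the specifications. For fixed $\beta$, $\eps$ and number of links, it runs in the real--number model in time polynomial in the plant's dimensions and in the logarithm of its stiffness. The running time is exponential in the number of links.
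\end{abstract}

\section{Introduction}

Wang and Davison \cite{WD} determined when a decentralized stabilizing controller exists, and their test extends to arbitrary sparsity patterns \cite{AR}. Finding the \emph{best} structured controller is much harder. The problem is convex under quadratic invariance \cite{RL}. Outside that class, the usual methods optimize over a convex subset of the controllers \cite{SLS,SI} or search locally at a fixed order \cite{AN,Spin}. At order zero even stabilization is NP--hard \cite{Lof}, and near--optimal decentralized $H^\infty$ controllers need not have bounded order \cite{SN}.

Sab\u{a}u, Oar\u{a}, Warnick and Jadbabaie \cite{Source} proposed to place the structure on the controller's left coprime factors, or on its Dynamical Structure Function (DSF) \cite{GW}. They set the goal of a systematic design method for any pre--specified topology. The later theory of Network Realization Functions \cite{NRF} gives a convex program, whose outcome depends on the coprime factorization chosen at the start \cite[Remark III.12]{NRF}.

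\subsection{An Introductory Example}

In the three--node ring of \cite{Source}, node $i$ computes
\[
u_i=Q_{i,i-1}u_{i-1}+P_{ii}y_i\qquad(\text{indices modulo }3).
\]
The transfer function $(I-Q)^{-1}P$ is dense. After clearing denominators row by row, however, the control law reads $X\left[\begin{smallmatrix}u\\y\end{smallmatrix}\right]=0$ with a stable factor
\[
X=\left[\begin{array}{ccc|ccc}*&0&*&*&0&0\\ {*}&*&0&0&*&0\\0&*&*&0&0&*\end{array}\right].
\]
Let $R$ stack the normalized right coprime factors of the plant. The most robust ring controller maximizes the infimum of $\smin(XR)$ over the unstable region, among all $X$ whose rows have norm at most one (Lemma~\ref{factor}). This is a nonconvex problem in nine unknown analytic functions.

\subsection{Motivation and Scope of Work}

Two questions must be answered before such a problem can be solved globally. How many states does each node need? Can the search be carried out in less than exponential time in the plant order? We answer both for every topology, provided that a positive stability margin is among the specifications and that a tolerance $\eps$ is allowed.

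\subsection{Contribution}

Fix the topology, the margin and the tolerance. Theorem~\ref{order} shows that $O(n)$ states per node suffice, uniformly over all plants of order $n$. Theorem~\ref{algo} gives a polynomial--time approximation scheme in the real--number model. In both results the comparison class consists of all LTI network controllers with the prescribed margin, of any order. We know of no earlier guarantee of either kind for general topologies.

The main idea is that analyticity, although a global constraint, can be enforced approximately by local tests on a tree of frequency bands. Treating specifications as pointwise constraints on an analytic function follows \cite{HM}. We also borrow Carleson's $\db$ estimate \cite{Gar}, the joining of local rational approximants \cite{PP}, the compression of empty scales \cite{CK}, and dynamic programming across short cuts \cite{Aro,KL}.

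\subsection{Outline of the Paper}

Section II defines the design problem and Section III restates it in terms of sparse factors. Section IV contains the main results and Section V concludes. Appendix A lists the published results we use. The main proofs are in Appendix B.

\section{Network Controllers}

We write transfer functions in the variable $z=1/\lambda$ in discrete time and $z=(1-\lambda)/(1+\lambda)$ in continuous time, where $\lambda$ is the usual transform variable. The stable functions then form the space $H^\infty$ of the unit disc $\DD$. Put $F^\sharp(z)=\overline{F(\bar z)}$, and call $F$ \emph{real} if $F^\sharp=F$. Vectors carry the Euclidean norm and matrices the operator norm.

The plant has control input $u\in\mathbb R^m$, measurement $y\in\mathbb R^p$, disturbance $w$ and regulated output $e$. The last two may have any dimension, or be absent.

\begin{assumption}\emph{(Stabilizability)}\label{stab}
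The plant has a real state--space realization of order $n\ge1$ that is stabilizable from $u$ and detectable from $y$.
\end{assumption}

The linear--quadratic state feedback that yields the normalized right coprime factorization expresses all signals in terms of a free input $\xi$:
\begin{equation}\label{S}
\begin{bmatrix}\left[\begin{smallmatrix}u\\y\end{smallmatrix}\right]\\ e\end{bmatrix}
=S\begin{bmatrix}\xi\\w\end{bmatrix},\qquad
S=\begin{bmatrix}R&R_w\\T_1&T_0\end{bmatrix}.
\end{equation}
Here $S$ is real and stable, of order $n$. The block $R$ has a stable left inverse and satisfies $R^*R=I$ on the unit circle. We regard $S$ as the problem data. Let $a_1,\dots,a_n\in\DD$ be the reciprocals of its poles, padded with zeros if necessary, and let $\rho=\max|a_k|$. We call $1/(1-\rho)$ the \emph{stiffness}.

\begin{assumption}\emph{(Scaling)}\label{scale}
The units of $w$ and $e$ are chosen so that $R_w,T_1,T_0$ have $H^\infty$ norm at most one.
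\end{assumption}

A \emph{topology} is a list of sets $\mathcal N_i\subset\{1,\dots,m+p\}$ with $i\in\mathcal N_i$, for $i=1,\dots,m$. The set $\mathcal N_i$ indexes the entries of $(u,y)$ that appear in the equation of node $i$. A matrix is \emph{structured} if its $i$th row is supported in $\mathcal N_i$ for every $i$. Let $\ell=\sum_i|\mathcal N_i|$ be the number of links. Let $\Delta$ be the largest number of allowed entries in a row or a column. The ring above has $\ell=9$ and $\Delta=3$.

\begin{defn}
A \emph{network controller} is a law $u=Qu+Py$ in which $Q$ has zero diagonal and $K=[\,I-Q\ \ {-P}\,]$ is structured. The entries of $K$ are quotients of real $H^\infty$ functions, and $\det KR\not\equiv0$. With $k_i$ denoting the rows of $K$, put
\[
H=R(KR)^{-1}\diag(k_1,\dots,k_m).
\]
The controller is \emph{stabilizing} if $H\in H^\infty$. Its \emph{margin} is then $1/\|H\|_\infty$, and its \emph{cost} is the norm $\|T_0-T_1(KR)^{-1}KR_w\|_\infty$ of the map from $w$ to $e$.

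The controller has \emph{node order} at most $\nu$ if each $k_i$ is proper and rational of McMillan degree at most $\nu$, and both $I-Q$ and $KR$ are invertible at $\lambda=\infty$.
\end{defn}

\begin{rem}
Up to sign, $H$ maps separate disturbances on all the links to $(u,y)$. The margin therefore measures the robustness of the network implementation itself.
\end{rem}

\section{Network Controllers Revisited}

\begin{lem}\label{factor}
(i) Every network controller with margin at least $\beta$ has a real structured $X\in H^\infty$ whose rows $x_i$ are scalar multiples of the $k_i$, with $\|x_i\|_\infty\le1$ and $\smin(XR)\ge\beta$ on $\DD$.

(ii) Conversely, let $X\in H^\infty$ be real and structured, with all $x_{ii}\not\equiv0$ and $(XR)^{-1}\in H^\infty$. Then $k_i=x_i/x_{ii}$ defines a stabilizing network controller, and $\|H\|_\infty\le\|(XR)^{-1}\|_\infty\max_i\|x_i\|_\infty$.
\end{lem}

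\begin{proof}
Scaling the rows changes neither $H$ nor the cost, which gives (ii). For (i), clear the denominators of $k_i$. Then divide by the greatest common inner divisor and by an outer function, to get a row $x_i$ of norm one almost everywhere on the circle. This row is unique up to a unimodular constant, so it can be chosen real.

Since $R$ has a stable left inverse, every entry $v$ in column $i$ of $(XR)^{-1}$ satisfies $vx_i\in H^\infty$. The entries of $x_i$ have no common inner factor, so $v$ is in the Smirnov class. It is bounded on the circle, so $v\in H^\infty$. Finally, $\|(XR)^{-1}\|=\|H\|$ almost everywhere on the circle.
\end{proof}

From now on we fix $0<\beta\le1$, $\gamma\ge0$ and $0<\eps\le\beta/4$.

\begin{defn}
Let $S$ be a constant complex matrix partitioned as in (\ref{S}), with blocks of norm at most one. Let $X$ be constant and structured, and let $0\le\delta\le\beta/4$. The pair $(S,X)$ is \emph{$\delta$--feasible} if
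\[
\max_i|x_i|\le1+\delta,\qquad \smin(XR)\ge\beta-\delta,\qquad
\|T_0-T_1(XR)^{-1}XR_w\|\le\gamma+\delta.
\]
\end{defn}

By Lemma~\ref{factor}, a controller with margin at least $\beta$ and cost at most $\gamma$ gives a real analytic $X$ such that $(S(z),X(z))$ is $0$--feasible for all $z\in\DD$. We call such an $X$ an \emph{exact solution}.

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

\begin{lem}\label{pert}
Let $(S,X)$ be $\delta$--feasible. Let $(S',X')$ be a pair of the same form with $\|S-S'\|\le s$ and $\max_i|x_i-x_i'|\le s$. Then $(S',X')$ is $(\delta+C\Delta s/\beta^2)$--feasible, provided that this number is at most $\beta/4$.
\end{lem}

\begin{proof}
A structured matrix has norm at most $\sqrt\Delta$ times its largest row norm. Hence $\|X\|,\|X'\|\le2\sqrt\Delta$ and $\|XR-X'R'\|\le3\sqrt\Delta\,s$. Both products have inverses of norm at most $2/\beta$, and these inverses differ by at most $12\sqrt\Delta\,s/\beta^2$. Now change the factors in the cost one at a time.
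\end{proof}

\section{Main Results}

Assumptions \ref{stab} and \ref{scale} are in force, and the topology is arbitrary. Put
\[
\alpha=\frac{\eps\beta^2}{\Delta},\qquad D=\log\frac{n}{\alpha(1-\rho)}.
\]

\subsection{A Result on the Order of the Nodes}

\begin{theorem}\label{order}
Suppose that some network controller has margin at least $\beta$ and cost at most $\gamma$. Then there is one on the same topology with margin at least $\beta-\eps$, cost at most $\gamma+\eps$, and node order at most the smaller of
\begin{align}
&C\,nD\,\alpha^{-2}\log^3(1/\alpha),\label{b1}\\
&C_{m,p}\,n\,\alpha^{-3}\log^4(1/\alpha).\label{b2}
\end{align}
The constant $C_{m,p}$ depends only on $m$ and $p$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

\begin{rem}
The bound (\ref{b1}) depends on the topology only through $\Delta$. The bound (\ref{b2}) is linear in $n$ and holds however widely the time scales are separated and however lightly the modes are damped. The new controller need not be close to the original one at any given frequency. Instead, it imitates values that the original controller takes at other points, where the plant looks almost the same.
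\end{rem}

\subsection{Getting from the Plant to a Near--Optimal Network}

We count operations in the real--number model, where arithmetic, comparison, rounding and elementary functions have unit cost. The input consists of a realization of $S$, the numbers $a_k$, the topology, and $\beta,\gamma,\eps$.

\begin{theorem}\label{algo}
There is a deterministic algorithm that does one of the following.
\begin{itemize}
\item[(a)] It correctly reports that no network controller has margin at least $\beta$ and cost at most $\gamma$.
\item[(b)] It returns a network controller with margin at least $\beta-\eps$, cost at most $\gamma+\eps$, and node order at most (\ref{b1}).
\end{itemize}
The number of operations is at most
\[
(n/\alpha)^{C\ell\log^2(1/\alpha)}
\]
times a fixed polynomial in $D$ and the dimensions of $S$.
\end{theorem}
\begin{proof}See Appendix B.\end{proof}

For fixed $\ell,\beta,\eps$ this count is polynomial. For fixed $\ell$ it is quasi--polynomial in $1/\beta$ and $1/\eps$.

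\subsection{Connections with the Glover \& McFarlane Problem}

The best normalized coprime factor margin of a centralized controller is computed in \cite{GM}. Part (i) below is an approximate counterpart for networks.

\begin{cor}
(i) Let $b_*$ be the supremum of the margins of all network controllers, or zero if none is stabilizing. For any $0<\eps\le1$, $O(1/\eps)$ runs of the algorithm, each with $\alpha\ge c\eps^3/\Delta$, determine $b_*$ to within $\eps$. If $b_*>\eps$, they also produce a controller with margin at least $b_*-\eps$.

(ii) Suppose that margin $\beta$ is achievable. Let $\gamma_\beta$ be the infimum of the costs of network controllers with margin at least $\beta$. Then $O(\sqrt\Delta/(\beta\eps))$ runs with tolerance $\eps/2$ produce a controller with margin at least $\beta-\eps$ and cost at most $\gamma_\beta+\eps$.
\end{cor}

\begin{proof}
For (i), omit $w$ and $e$, use tolerance $\eps/8$, and let $\beta$ run through the multiples of $\eps/2$ in $(0,1]$. Every $\beta<b_*$ succeeds, and success implies $b_*\ge\beta-\eps/8$. For (ii), Lemma~\ref{factor} gives $\gamma_\beta\le1+\sqrt\Delta/\beta$. Increase $\gamma$ from zero in steps of $\eps/2$ until the first success.
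\end{proof}

\section{Conclusions}

With a prescribed margin and a tolerance $\eps$, the design problem raised in \cite{Source} can be solved globally on every topology. For a fixed network and fixed $\beta,\eps$, linearly many states and polynomially many real--number operations suffice.

The algorithm is a complexity result, and its constants are too large for practical use. Its output is guaranteed to satisfy (\ref{b1}), whereas (\ref{b2}) is an existence statement. We have not analyzed bit complexity, and we do not claim that the exponents are sharp. Nothing is asserted about optimal costs without a margin constraint.

\section*{Appendix A}

For an arc $I$ of the circle, let $\mathcal Q_I=\{z\in\DD:\arg z\in I,\ 1-|z|\le|I|/\pi\}$. The \emph{Carleson norm} of a positive measure $\mu$ is $\sup_I\mu(\mathcal Q_I)/|I|$. Area measure is denoted by $dA$.

\begin{prop}[{\cite{BE}}]\label{bern}
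Let $f(z)=\pi(z)/\prod_{k=1}^n(1-\bar a_kz)$, where $\pi$ is a polynomial of degree at most $n$ and $|a_k|<1$. Then, for $|z|=1$,
\[
|f'(z)|\le\|f\|_\infty\sum_k\frac{1-|a_k|^2}{|z-a_k|^2}.
\]
\end{prop}

\begin{prop}[{\cite[Ch.~VIII, \S1]{Gar}}]\label{carl}
Let $V$ be a Lipschitz row function on $\overline\DD$. If $|\db V|\,dA$ has Carleson norm $\tau$, then the boundary function of $V$ is within $C\tau$ of $H^\infty$ in the supremum norm.
\end{prop}

The constant does not depend on the length of the row. Indeed, for a polynomial column $F$, Green's formula gives $|\oint VF\,dz|\le2\int|\db V||F|\,dA$. The scalar outer function with boundary modulus $|F|$ dominates $|F|$ in $\DD$. Carleson's embedding theorem bounds the integral by $C\tau\|F\|_{H^1}$, and duality completes the argument.

\begin{prop}[{Nehari approximation \cite{Glo}}]\label{neh}
Let $W$ be a real rational matrix without poles on the circle, and let $\tau>\operatorname{dist}(W,H^\infty)$. There is a real rational $x$ without poles in $\overline\DD$, of McMillan degree at most that of $W$, with $\|W-x\|\le\tau$ on the circle. Given the stable and antistable parts of $W$, it is computed by solving Lyapunov equations.
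\end{prop}

\begin{prop}[{\cite[Ch.~4]{YC}}]\label{path}
Let $\mathcal F$ be a semialgebraic subset of a ball of radius $r$. Any two points in the same component of $\mathcal F$ are joined in $\mathcal F$ by a path of length at most $L_0r$. Here $L_0$ depends only on the dimension and on the number and degrees of the defining polynomials.
\end{prop}

\section*{Appendix B}

Put $\eta=c_0\alpha/\log(1/\alpha)$, where $c_0$ is a small absolute constant. By choosing $c_0$ small, we make $\Delta\beta^{-2}\eta\log(1/\eta)$ as small a fraction of $\eps$ as needed. We use the coordinate $z=e^{i\zeta}$, with $\zeta=\theta+ih$, $h\ge0$, and $\theta$ taken modulo $2\pi$. Near the circle, $h$ is comparable to $1-|z|$.

\subsection*{1) The frequency scale of the plant}

Let
\[
g(\theta)=1+\sum_k\frac{1-|a_k|^2}{|e^{i\theta}-a_k|^2}.
\]
This function is even and has integral $2\pi(n+1)$. Since $\|S\|_\infty\le2$, Proposition~\ref{bern}, applied to $v_1^*Sv_2$ for unit vectors $v_1,v_2$, gives $\|dS/d\theta\|\le2g$.

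Choose a finite set $Z=-Z$ that cuts the circle into \emph{gaps}, on each of which $\int g$ lies between $\eta/4$ and $\eta$. It can be found by bisection, and $N=|Z|\le Cn/\eta$. On each gap $S$ oscillates by at most $2\eta$.

Let $d(\theta)$ be the distance from $\theta$ to the \emph{second} nearest point of $Z$. Then $d$ is even and $1$--Lipschitz, and
\begin{equation}\label{d}
c\eta(1-\rho)/n\le d\le\eta,\qquad |\{\theta:d(\theta)\le x\}|\le2Nx.
\end{equation}
The open arc of radius $d(\theta)$ about $\theta$ meets at most two gaps. Seen from height $\eta d(\theta)$ above $\theta$, its complement has Poisson mass at most $C\eta$. Therefore
\begin{equation}\label{push}
\|S(e^{i\theta-\eta d(\theta)})-S(e^{i\theta})\|\le C\eta.
\end{equation}

Bisect the circle repeatedly, stopping at an arc $J$ as soon as its radius $r_J$ and center $\theta_J$ satisfy $r_J\le\eta d(\theta_J)/100$. We call the resulting arcs \emph{fine}. They satisfy $r_J\ge c\eta d(\theta_J)$. By (\ref{d}), their number is at most
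\begin{equation}\label{fine}
C\eta^{-1}\int d\theta/d(\theta)\le CND/\eta.
\end{equation}

\subsection*{2) Empty scales}

Let $\Lambda\ge3/\eta$. For a closed arc $\Gamma$ with distinct endpoints in $Z$, let $r_\Gamma$ be its length and $\theta_\Gamma$ its midpoint. Let $r'_\Gamma$ be half the length of the shorter adjacent gap. Call $\Gamma$ a \emph{cluster} if $r'_\Gamma\ge e^{3\Lambda}r_\Gamma$. Its \emph{neck} is the annulus $r_\Gamma<|\zeta-\theta_\Gamma|<r'_\Gamma$, and its \emph{middle part} is
\[
E_\Gamma=\{\theta:e^\Lambda r_\Gamma\le|\theta-\theta_\Gamma|\le e^{-\Lambda}r'_\Gamma\}.
\]

\begin{lem}\label{necks}
There are at most $N$ clusters, and their necks are disjoint. At most $CN\Lambda/\eta$ fine arcs are not contained in a middle part.
\end{lem}

\begin{proof}
The gaps adjacent to a cluster are longer than the cluster. So any two clusters are nested or disjoint, and there are at most $N$ of them. If $\Gamma'\subsetneq\Gamma$, a gap adjacent to $\Gamma'$ lies in $\Gamma$. Then $r'_{\Gamma'}\le r_\Gamma/2$, and the outer disc of the neck of $\Gamma'$ lies in the inner disc of the neck of $\Gamma$. Disjoint clusters have disjoint outer discs.

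Choose increasing sets $Z_j\subset Z$, $j\in\mathbb Z$, with $Z_j$ a maximal $2^{-j}$--separated subset. Put $k=\lceil3\Lambda\rceil+3$. Call a pair $(j,v)$ with $v\in Z_j$ \emph{busy} if some point of $Z$ has distance from $v$ in $[2^{-j-k},2^{-j+k}]$.

Suppose $(j,v)$ is busy and $v\in Z_{j-k-2}$. Then some $v'\in Z_{j+k+2}$ satisfies $0<|v-v'|<2^{-j+k+1}$. By separation, $v'\notin Z_{j-k-2}$, and $v'$ determines $v$. Hence level $j$ has at most $2(|Z_{j+k+2}|-|Z_{j-k-2}|)$ busy pairs. Summing over $j$ gives at most $2(2k+4)N$.

Now let $2^{-j-1}<d(\theta)\le2^{-j}$, and choose $v\in Z_j$ within $2^{1-j}$ of $\theta$. Suppose $(j,v)$ is not busy. Then the points of $Z$ within $2^{-j-k}$ of $v$ include the two nearest to $\theta$. They span an arc $\Gamma$ with
\[
r_\Gamma\le2^{1-j-k},\qquad r'_\Gamma\ge2^{k-j-2},\qquad 2^{-j-2}\le|\theta-\theta_\Gamma|\le2^{1-j}.
\]
Thus $\Gamma$ is a cluster and $\theta\in E_\Gamma$.

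Each busy pair accounts for at most $8$ in $\int d\theta/d(\theta)$. Outside the middle parts this integral is therefore at most $CN\Lambda$. At most $8N$ fine arcs contain an endpoint of a middle part, and the others are counted as in (\ref{fine}).
\end{proof}

\subsection*{3) From approximate solutions to controllers}

Let $\Omega=\{z:|z|\le e^{-\eta d(\arg z)/2}\}$. An \emph{approximate solution} is a structured Lipschitz function $U=U^\sharp$ on $\Omega$, with rows $U_i$, such that
\begin{itemize}
\item[(A1)] $(S(z),U(z))$ is $C\Delta\beta^{-2}\eta$--feasible on $\Omega$;
\item[(A2)] $|\nabla U_i|\le C/(1-|z|)$ and $|\db U_i|\le C\eta/(1-|z|)$;
\item[(A3)] $1_\Omega|\db U_i|\,dA$ has Carleson norm at most $C\eta\log(1/\eta)$.
\end{itemize}
Its \emph{trace} is $f(\theta)=U(e^{i\theta-\eta d(\theta)})$.

\begin{lem}\label{rat}
An approximate solution yields a network controller with margin at least $\beta-\eps$, cost at most $\gamma+\eps$, and node order at most $CND\eta^{-1}\log(1/\eta)$. The factor $D$ can be replaced by $\Lambda$ if, for every cluster $\Gamma$,
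\begin{equation}\label{flat}
f\text{ is constant on }\{e^\Lambda r_\Gamma\le|\theta-\theta_\Gamma|\le2e^{-\Lambda}r'_\Gamma\}.
\end{equation}
\end{lem}

\begin{proof}
In parts I--III we treat one row at a time, restricted to $\mathcal N_i$, and omit its index. This preserves the topology.

\textbf{I) The trace is close to $H^\infty$.}
Define $\varphi(\zeta)=\zeta+i\eta\max(d(\theta)-h,0)$. This is a uniformly bi--Lipschitz map of $\overline\DD$ into $\Omega$, and $U\circ\varphi=f$ on the circle. The height of $\varphi(\zeta)$ is at least $\max(h,\eta d)$. Also $|\db\varphi|\le\eta$ for $h<d$, and $\varphi$ is the identity elsewhere. By (A2),
\[
|\db(U\circ\varphi)|\le\frac{C\eta\,1_{\{h<d\}}}{\max(h,\eta d)}+C\,|\db U|\circ\varphi.
\]
For each $\theta$, the integral of the first term in $h$ is at most $C\eta\log(1/\eta)$.

For the second term, fix an arc $I$. If $\eta d\le2|I|$ somewhere on $I$, then $\varphi(\mathcal Q_I)$ lies in a box of comparable size and (A3) applies. Otherwise (A2) bounds the term by $C\eta/|I|$ on $\mathcal Q_I$. Proposition~\ref{carl} now gives
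\begin{equation}\label{dist}
\operatorname{dist}(f,H^\infty)\le C\eta\log(1/\eta).
\end{equation}

\textbf{II) Local rational approximants.}
For an arc $J$, let $2J$ be the concentric arc of twice the radius, and put
\[
t_J=\frac{\tan((\zeta-\theta_J)/2)}{\tan(r_J/2)}.
\]
This is a M\"obius function of $z$ that is real on the circle. We have $|t_J|\le1$ on $J$ and $|t_J|\le3$ on $2J$. Outside $J$ we have $|t_J|\ge|\theta-\theta_J|/r_J$. Let $q$ be the least integer with $(3/4)^{2q}\le\eta$.

Let $J$ be fine and put $h_J=\eta d(\theta_J)$. The disc $|\zeta-\theta_J-ih_J|\le h_J/5$ lies in $\Omega$. Subtracting the Cauchy transform of $\db U$ shows that $U$ is within $C\eta$ of an analytic function on this disc. On $2J$ we have $|\eta d(\theta)-h_J|\le\eta h_J$. By (A2), the translate $F_J$ of that analytic function by $-ih_J$ therefore satisfies
\begin{equation}\label{FJ}
|F_J|\le C\ \text{ on the complex disc }|t_J|\le8,\qquad |F_J-f|\le C\eta\ \text{ on }2J.
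\end{equation}
Let $p_J$ be the degree $q$ Taylor polynomial of $F_J$ in $t_J$, divided by $1+(t_J/4)^{2q}$. The Taylor coefficients are at most $C8^{-k}$. Hence $|p_J|\le C$ on the whole circle, and $|p_J-f|\le C\eta$ on $2J$.

For the first assertion of the lemma we use all the fine arcs. For the second, we discard those contained in a middle part. For each cluster we then add the arc $J_\Gamma$ with center $\theta_\Gamma$ and radius $e^{-\Lambda}r'_\Gamma$, and let $p_{J_\Gamma}$ be the constant in (\ref{flat}). In both cases the arcs cover the circle. Their number $M$ is at most $CND/\eta$ or $CN\Lambda/\eta$, respectively.

\textbf{III) Joining the approximants.}
Order the arcs by increasing length and put
\[
\omega_J=\frac1{1+(2t_J/3)^{2q}},\qquad W=\sum_Jp_J\,\omega_J\prod_{J'<J}(1-\omega_{J'}).
\]
The row $W$ has McMillan degree at most $4qM$ and no poles on the circle. We claim that $|W-f|\le C\eta$ there.

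Fix $\theta$ and let $J_0$ be the first arc containing it. The weights multiplying the $p_J$ are nonnegative and have sum at most one. Those with $J\le J_0$ have sum at least $\omega_{J_0}(\theta)\ge1-\eta$.

If $J\le J_0$ and $\theta\in2J$, then $|p_J(\theta)-f(\theta)|\le C\eta$. This could fail only for $J=J_\Gamma$ with $|\theta-\theta_\Gamma|<e^\Lambda r_\Gamma$. But such a $\theta$ lies in a retained fine arc or in the middle part of a cluster inside $\Gamma$. Either gives an arc containing $\theta$ that is shorter than $J_\Gamma$, which contradicts $J\le J_0$.

If $\theta\notin2J$, then $\omega_J(\theta)\le C\eta\,r_J^2/|\theta-\theta_J|^2$. It remains to prove
\begin{equation}\label{tail}
\sum_{J\le J_0,\ \theta\notin2J}\frac{r_J^2}{|\theta-\theta_J|^2}\le C.
\end{equation}
The fine arcs have disjoint interiors, and the disjoint sets $E_\Gamma$ fill at least half of the arcs $J_\Gamma$. So the arcs contained in any arc $I$ have total length at most $3|I|$. Group the terms of (\ref{tail}) by the dyadic size of $x=|\theta-\theta_J|$, noting that $r_J\le x/2$. A group whose radii are at most $s$ then contributes at most $C\min(1,s/x)$. This handles all groups with $x\ge cr_{J_0}$.

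If $J_0$ is fine, there are no other groups. Indeed, a fine $J$ has $x\ge2r_J\ge c\eta(d(\theta)-x)$. An arc $J_\Gamma$ contains two points of $Z$, so it has $3x/2\ge d(\theta)$.

If $J_0=J_\Gamma$, then $\theta\in E_\Gamma$ by the argument above. Put $x_0=|\theta-\theta_\Gamma|$, which is comparable to $d(\theta)$. An arc with $10x_0\le x\le r_{J_0}/10$ would be contained in $E_\Gamma$, and none of our arcs is. An arc with $x<x_0/4$ contains no point of $Z$. It is therefore fine, with radius comparable to $\eta x_0$ and with $x\ge c\eta x_0$, and such arcs contribute at most $C$ in total. Only boundedly many groups remain. This proves (\ref{tail}) and the claim.

Replace $W$ by $(W+W^\sharp)/2$, which keeps the error bound because $U=U^\sharp$. By (\ref{dist}) and Proposition~\ref{neh}, there is a real stable row of degree at most $8qM$ within $C\eta\log(1/\eta)$ of $f$.

\textbf{IV) Stability.}
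Assemble these rows into a structured matrix $\widetilde X$. Add $s[\,I\ \ 0\,]$ with $0\le s\le\eta$, so that at $\lambda=\infty$ the leading $m\times m$ block is invertible and has nonzero diagonal entries. At most $2m$ values of $s$ are excluded.

On the circle, join $(S\circ\varphi,U\circ\varphi)$ to $(S,\widetilde X)$ by a straight line. By (A1), (\ref{push}) and Lemma~\ref{pert}, every pair on this line is $\eps/2$--feasible. Hence $\det\widetilde XR$ has the same winding number as $\det(UR)\circ\varphi$. The latter is continuous and nonzero on $\overline\DD$, so its winding number is zero.

By the argument principle, $(\widetilde XR)^{-1}$ is stable. Lemma~\ref{factor}(ii) gives a controller with margin at least $(\beta-\eps/2)/(1+\eps/2)\ge\beta-\eps$ and cost at most $\gamma+\eps$. Dividing a row by one of its entries does not increase its degree, so the node order is at most $8qM$.
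\end{proof}

\subsection*{4) Proof of Theorem~\ref{order}}

An exact solution $X$ is an approximate solution, so Lemma~\ref{rat} gives (\ref{b1}). For (\ref{b2}) we modify $X$ in each neck so that (\ref{flat}) holds. Take $\Lambda=(L+3)/\eta$, where $L=L(m,p)$ is specified in part II.

In the neck of $\Gamma$, use the coordinate $s+it=\log(\zeta-\theta_\Gamma)$. Here $0<t<\pi$ and $s_0<s<s_1$, with $s_1-s_0\ge3\Lambda$. The \emph{core} is the region $s_0+1/\eta\le s\le s_1-1/\eta$.

\textbf{I) The plant is almost constant on the core.}
Each of the sides $t=0$ and $t=\pi$ lies in a single gap. On them $S$ is within $2\eta$ of constants $S_+$ and $S_-$, respectively. The harmonic function
\[
S-S_+-(S_--S_+)t/\pi
\]
is bounded by $C$, and by $2\eta$ on these sides. The harmonic measure of the two ends decays exponentially with distance. So the function is $O(\eta)$ on the core. Apply the interior gradient estimate to its $\db$ derivative at the center. Since $\db S=0$, we obtain $\|S_--S_+\|\le C\eta$. Thus $\|S-S_0\|\le C\eta$ on the core, where $S_0$ is the value at the center.

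\textbf{II) A short path.}
Let $\mathcal F$ be the set of constant structured matrices $Y$ for which $(S_0,Y)$ is $\delta_0$--feasible. Take $\delta_0=C\Delta\beta^{-2}\eta$, large enough that $X$ maps the core into $\mathcal F$ (Lemma~\ref{pert}).

The complexity of the semialgebraic set $\mathcal F$ depends only on $m$ and $p$. To see this, change orthonormal coordinates in $e$ and $w$ so that, in $S_0$, the block $T_1$ has at most $m$ nonzero rows and $R_w$ has at most $m+p$ nonzero columns. Put $\Xi=(YR)^{-1}Y$ and $T=T_0-T_1\Xi R_w$. Only one corner of $T$ depends on $Y$. The opposite corner has norm at most $\gamma$, by exact feasibility at the center. Eliminate that corner by a Schur complement in
\[
\begin{bmatrix}(\gamma+\delta_0)I&T\\T^*&(\gamma+\delta_0)I\end{bmatrix}\succeq0.
\]
What remains is a matrix inequality of size at most $2m+p$, affine in $\Xi$ and $\Xi^*$. Taking principal minors and clearing denominators gives the claim.

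By Proposition~\ref{path}, any two points in one component of $\mathcal F$ are joined in $\mathcal F$ by a path of length at most $L=L(m,p)$. The same holds for the set of real points of $\mathcal F$.

\textbf{III) Replacing $X$ in the neck.}
Let $\omega(s)$ equal $1$ within $1/\eta$ of $s_0$ or $s_1$, equal $0$ at distance at least $2/\eta$ from both, and be linear in between. Near each end of the neck put $U=X\circ\psi$, where
\[
\psi(s+it)=\sigma(s)+i\big(\pi/2+\omega(s)(t-\pi/2)\big).
\]
Here $\sigma'=\omega$, and $\sigma(s)=s$ at that end. The map $\psi$ is the identity outside the core, and it sends the points that it moves into the core. Moreover,
\[
|\nabla\psi|\le C,\qquad|\db\psi|=\tfrac12|\omega'(s)||t-\pi/2|\le C\eta,
\]
and $\psi$ moves no point closer to the sides $t=0,\pi$. Cauchy's estimate for $X$ therefore gives (A2).

Where $\omega$ reaches zero, $U$ takes a constant value $X_-$ at the inner end and $X_+$ at the outer end. Both are values of $X$ on the line $t=\pi/2$ in the core. So they lie in one component of $\mathcal F$. Starting at $s=s_0+2/\eta$, let $U$ depend on $s$ only and follow a path of length at most $L$ from $X_-$ to $X_+$, at speed $\eta$. After that, keep $U=X_+$ until $s=s_1-2/\eta$.

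This preserves (A2), and (\ref{flat}) follows from the choice of $\Lambda$. On the core $U$ takes values in $\mathcal F$, so part I and Lemma~\ref{pert} give (A1). Outside the necks put $U=X$.

To obtain $U=U^\sharp$, carry out the construction in one neck of each mirror pair and reflect it. A neck that is its own mirror image is centered at $0$ or $\pi$. Its line $t=\pi/2$ lies on the real $z$--axis, where $S$ and $X$ are real. The path can then be taken in the real points of $\mathcal F$.

\textbf{IV) The Carleson bound.}
The derivative $\db U$ is supported in the cores, where $|\db U_i|\le C\eta/h$. Put $r=|\zeta-\theta_\Gamma|$, so that $d\theta\,dh/h=dr\,dt/\sin t$. In a core, $|\cos t|\ge1/2$ implies $d(\theta)\ge r/4$. Hence the points of $\Omega$ in a core satisfy $\sin t\ge c\eta$, and integration in $t$ contributes at most $C\log(1/\eta)$.

The nearer of the two boundary points $\theta_\Gamma\pm r$ is within $2h$ of $\zeta$. For points of $\mathcal Q_I$, it therefore lies in a fixed arc of length $C|I|$. Different necks give disjoint sets of boundary points, so integration in $r$ over all the necks contributes at most $C|I|$. This proves (A3).

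Lemma~\ref{rat} now gives node order at most
\[
CN\Lambda\eta^{-1}\log(1/\eta)\le C(L+3)\,n\,\eta^{-3}\log(1/\eta),
\]
which is (\ref{b2}).\hfill$\square$

\subsection*{5) Proof of Theorem~\ref{algo}}

We construct a finite labeling problem. An exact solution will give a valid labeling, and a valid labeling will give an approximate solution. Put
\[
\kappa=\log(N/\eta),\qquad\tau=\eta/\kappa.
\]

\textbf{I) The tree.}
Start from the arc $[0,\pi]$. Keep an arc $I$ if $\mathcal Q_I$ meets $\Omega$, and split it at a point $\theta_I^*$ of its middle third with
\begin{equation}\label{split}
d(\theta_I^*)\ge\frac{|I|}{6(N+1)}.
\end{equation}
One can take the midpoint of the longest piece into which $Z$ cuts the middle third. Repeat the procedure on both children. From now on, all tree arcs are kept arcs. They satisfy
\begin{equation}\label{kept}
|I|\ge c\eta\,d(\theta)\qquad\text{for all }\theta\in I.
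\end{equation}

Each point lies in boundedly many tree arcs of each dyadic size. By (\ref{d}) and (\ref{kept}), the tree has at most $CND/\eta$ arcs. For any arc $J$, the same two estimates give
\begin{equation}\label{pack}
\sum_{I\subset J}|I|\le C\int_J\Big(1+\log^+\frac{|J|}{\eta d(\theta)}\Big)d\theta\le C\kappa|J|.
\end{equation}

The \emph{cell} of $I$ is $\mathcal Q_I$ minus the boxes of its two children. The cells and their mirror images cover $\Omega$, and they have bounded hyperbolic diameter. Choose a point $z_I$ in each cell and put $b_I=(z-z_I)/(1-\bar z_Iz)$. For an absolute $r_0<1$, the disc $B_I=\{|b_I|\le r_0\}$ contains the hyperbolic $2$--neighborhood of the cell.

Call $I'$ and $I''$ \emph{neighbors} if $B_{I'}$ meets $B_{I''}$; we allow $I'=I''$. Neighbors have comparable lengths and lie within $C|I'|$ of each other. In particular, each arc has boundedly many neighbors. If $B_{I'}$ meets the mirror image of $B_{I''}$, the arcs are also neighbors, because both centers lie in the upper half disc.

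\textbf{II) The labels and the tests.}
A \emph{label} $X_I$ is a structured matrix polynomial in $b_I$ of degree at most $C\log(1/\tau)$. Each coefficient has rows of norm at most one and entries in $c\tau\Delta^{-1/2}(\mathbb Z+i\mathbb Z)$. Fix the constants so that every structured analytic function with rows bounded by one is, row by row, within $\tau$ of a label on $B_I$. This is achieved by truncating its Taylor series and rounding toward zero.

Since $\Delta\le1/\tau$, each arc has at most $\exp(C\ell\log^2(1/\tau))$ labels. The same truncation and rounding, with $\eta$ in place of $\tau$, assigns to each label a \emph{coarse label} within $\eta$ of it. There are at most $\exp(C\ell\log^2(1/\eta))$ coarse labels.

On $B_I$, the function $S$ and the rows of all labels are bounded by $C$ and are $C$--Lipschitz in the hyperbolic metric. Fix a hyperbolically $\tau$--dense set of sample points, with $O(\tau^{-2})$ points in each $B_I$.

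Call a pair of neighbors \emph{deep} if both are shorter than $|I|/\kappa$, where $I$ is their lowest common ancestor. A labeling is \emph{valid} if it passes the following tests at the sample points.
\begin{itemize}
\item[(T1)] For each $I$, the pair $(S,X_I)$ is $C\Delta\beta^{-2}\eta$--feasible on $B_I$, with the constant of Lemma~\ref{pert}.
\item[(T2)] For each pair of neighbors that is not deep, the rows of $X_{I'}-X_{I''}$ and of $X_{I'}-X_{I''}^\sharp$ have norm at most $2\tau$ where the corresponding discs overlap.
\item[(T3)] For each deep pair, the same holds for the coarse labels, with the bound $4\eta$.
\end{itemize}
The labels that approximate an exact solution pass all three tests. If there is no valid labeling, the algorithm can therefore report (a).

\textbf{III) A valid labeling gives a controller.}
For each cell and each mirror cell, take the function $\max(0,1-\text{hyperbolic distance to the cell})$. Normalize these functions to a partition of unity on $\Omega$. Let $U$ be the corresponding average of the $X_I$ and $X_I^\sharp$. Then $U=U^\sharp$, and at each point $U$ is within $C\eta$ of every label used there. This gives (A1).

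The labels are analytic, and the derivatives of the partition of unity sum to zero. Hence $(1-|z|)|\db U_i|\le C\tau$ at points where no deep pair is involved, and $(1-|z|)|\db U_i|\le C\eta$ everywhere. Together with the bounds on the labels, this gives (A2).

By (\ref{pack}), the points of the first kind contribute at most $C\tau\kappa=C\eta$ to the Carleson norm. For the others, it suffices to show that the members of deep pairs contained in an arc $J$ have total length at most $C|J|$.

A deep pair with lowest common ancestor $I$ lies on the two sides of $\theta_I^*$. Each member $I'$ is within $C|I'|$ of that point. There are boundedly many such $I'$ of each dyadic size, so those contained in $J$ have total length at most $C\min(|I|/\kappa,|J|)$. By (\ref{pack}), the ancestors with $|I|\le|J|$ contribute at most $C|J|$. The split points of arcs with $|I|>|J|$ are $|J|/3$--separated. Only boundedly many of them lie within $C|J|$ of $J$, and each contributes at most $C|J|$. This proves (A3).

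Lemma~\ref{rat} now yields outcome (b), and its construction is explicit. In (\ref{FJ}) we can take for $F_J$ the translate of the label whose cell contains $\theta_J+ih_J$. All poles of $W$ are known in closed form, so its stable and antistable parts are found by linear algebra. The work is polynomial in $qM$ and $\ell$.

\textbf{IV) Finding a valid labeling.}
The \emph{interface} of $I$ consists of the arcs in the subtree of $I$ that have a neighbor outside this subtree. Such an arc $I'$ either has length comparable to $|I|$, or lies within $C|I'|$ of an endpoint $\theta^*\notin\{0,\pi\}$ of $I$. In the second case $\theta^*$ is the split point of an ancestor of $I$. Then (\ref{split}) and (\ref{kept}) give
\[
c|I|/N\le d(\theta^*)\le C|I'|/\eta.
\]
So the interface has boundedly many arcs of each of $O(\kappa)$ dyadic sizes. If the pair leaving the subtree is not deep, then $|I'|\ge c|I|/\kappa$. Only $O(\log\kappa)$ interface arcs are of this kind.

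A \emph{state} at $I$ records the full labels of these $O(\log\kappa)$ arcs and the coarse labels of the other interface arcs. The number of states is at most
\[
\exp\Big(C\ell\big[\kappa\log^2(1/\eta)+\log\kappa\,\log^2(\kappa/\eta)\big]\Big)\le(n/\alpha)^{C\ell\log^2(1/\alpha)}.
\]

Working up from the leaves, list the states that extend to a labeling passing all tests inside the subtree. At $I$, try every label of $I$ with every combination of listed states of its children. Check (T1) for $I$, and check (T2) and (T3) for the pairs whose lowest common ancestor is $I$. The children's states contain all the information needed for these tests and for the new state. Store one witness for each state obtained.

A valid labeling exists exactly when the list at the root is nonempty, and it is recovered from the witnesses. The work at each arc is polynomial in the bound on the number of states, in $n$, and in the dimensions of $S$. There are at most $CND/\eta$ arcs, which gives the stated operation count.\hfill$\square$

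\begin{thebibliography}{99}
\bibitem{Source} \c{S}. Sab\u{a}u, C. Oar\u{a}, S. Warnick and A. Jadbabaie, ``A novel description of linear time--invariant networks via structured coprime factorizations,'' arXiv:1303.2760, 2013.
\bibitem{WD} S.-H. Wang and E. J. Davison, ``On the stabilization of decentralized control systems,'' \emph{IEEE Trans. Automat. Control}, vol. 18, 1973.
\bibitem{AR} A. Alavian and M. Rotkowitz, ``Constructive stabilization and pole placement by arbitrary decentralized architectures,'' arXiv:1704.01674, 2017.
\bibitem{RL} M. Rotkowitz and S. Lall, ``A characterization of convex problems in decentralized control,'' \emph{IEEE Trans. Automat. Control}, vol. 51, 2006.
\bibitem{SLS} Y.-S. Wang, N. Matni and J. C. Doyle, ``A system--level approach to controller synthesis,'' \emph{IEEE Trans. Automat. Control}, vol. 64, 2019.
\bibitem{SI} L. Furieri, Y. Zheng, A. Papachristodoulou and M. Kamgarpour, ``Sparsity invariance for convex design of distributed controllers,'' arXiv:1906.06777, 2019.
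\bibitem{AN} P. Apkarian and D. Noll, ``Nonsmooth $H_\infty$ synthesis,'' \emph{IEEE Trans. Automat. Control}, vol. 51, 2006.
\bibitem{Spin} L. M. Spin et al., ``Iteratively convex frequency data--driven synthesis of structured MIMO controllers,'' arXiv:2610.19756, 2026.
\bibitem{Lof} J. L\"ofberg, ``Static output--feedback stabilization is NP--hard,'' arXiv:2609.16886, 2026.
\bibitem{SN} J. Stoustrup and H. H. Niemann, ``Dynamical orders of decentralized $H_\infty$ controllers,'' \emph{IMA J. Math. Control Inform.}, vol. 16, pp. 299--308, 1999.
\bibitem{GW} J. Gon\c{c}alves and S. Warnick, ``Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks,'' \emph{IEEE Trans. Automat. Control}, vol. 53, 2008.
\bibitem{NRF} \c{S}. Sab\u{a}u, A. Speril\u{a}, C. Oar\u{a} and A. Jadbabaie, ``Network realization functions for optimal distributed control,'' \emph{IEEE Trans. Automat. Control}, vol. 68, 2023; arXiv:2112.09093.
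\bibitem{HM} J. W. Helton and O. Merino, \emph{Classical Control Using $H^\infty$ Methods}. SIAM, 1998.
\bibitem{Gar} J. B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{PP} P. P. Petrushev and V. A. Popov, \emph{Rational Approximation of Real Functions}. Cambridge Univ. Press, 1987.
\bibitem{CK} P. B. Callahan and S. R. Kosaraju, ``A decomposition of multidimensional point sets with applications to $k$--nearest--neighbors and $n$--body potential fields,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{Aro} S. Arora, ``Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems,'' \emph{J. ACM}, vol. 45, 1998.
\bibitem{KL} R. Krauthgamer and J. R. Lee, ``Algorithms on negatively curved spaces,'' \emph{Proc. IEEE FOCS}, 2006.
\bibitem{GM} K. Glover and D. McFarlane, ``Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$--bounded uncertainty,'' \emph{IEEE Trans. Automat. Control}, vol. 34, 1989.
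\bibitem{BE} P. Borwein and T. Erd\'elyi, ``Sharp extensions of Bernstein's inequality to rational spaces,'' \emph{Mathematika}, vol. 43, 1996.
\bibitem{Glo} K. Glover, ``All optimal Hankel--norm approximations of linear multivariable systems and their $L^\infty$--error bounds,'' \emph{Int. J. Control}, vol. 39, 1984.
\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834. Springer, 2004.
\end{thebibliography}
\end{document}
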